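# Rosen's Condition Characterizes Robust Stability of Linear-Quadratic Receding-Horizon Games under All Stabilizable Time-Varying Agent Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which quadratic stage costs make an unconstrained receding-horizon game (RHG) stable at long horizons for all decoupled, stabilizable, linear time-varying (LTV) agent dynamics. A compact family of stage games has this property, robustly to small changes of the costs, if and only if Rosen's diagonal strict convexity holds with one weight vector common to the family. No potential is needed. Sufficiency extends to convex coupling constraints on the inputs of open-loop stable agents. For the converse, we take any connected, nondegenerate and non-reciprocal family that violates the semidefinite form of the condition. We construct periodic, open-loop deadbeat dynamics for which every finite-horizon game has a unique equilibrium, yet the closed loop diverges exponentially at every long horizon. At long horizons, no terminal cost or terminal constraint changes this feedback. As an application, we find the exact threshold on time-varying price heterogeneity in a single-input model of demand-side management.

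## 1 Introduction

In a receding-horizon game, self-interested agents repeatedly compute an open-loop equilibrium over a finite horizon and apply its first input (van den Broek 2002; Hall et al. 2022). In applications such as demand-side management, a designer chooses the prices through which the agents interact. The agents' dynamics are private and change over time. The designer therefore needs to know which interactions are safe whatever these dynamics are.

For time-invariant systems, Hall et al. (2026) give a sufficient stability certificate, and Hall, Dörfler & Faulwasser (2025) relate dissipativity to turnpikes in games. Benenati & Grammatico (2026) design stabilizing terminal costs, while Tatarenko & Bemporad (2026) enforce stability by filtering the equilibrium. Closest to our negative result, Salizzoni et al. (2026) show that long horizons can destabilize an unconstrained game with a shared time-invariant state. Their spectral test applies to one given model.

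For time-varying systems, Erdin, Hall & Faulwasser (2026) prove practical stability of constrained convex potential games with decoupled LTV dynamics. They assume bounded multipliers and several reachability conditions, and they propose non-potential games and non-variational equilibria as the next step. None of these works determines how far a guarantee based on the stage costs can extend.

This paper locates that limit for quadratic costs without state-input cross terms. Call positive numbers $\omega_v$, one per agent, a *weight* if they make the pseudo-gradient of every stage game in a given family strongly monotone. This is the condition of Rosen (1965), and it is a linear matrix inequality in $\omega$.

- For a compact family, a weight gives exponential tracking of the infinite-horizon equilibrium, with an offset exponentially small in the horizon (Theorem 1). This covers stabilizable unconstrained agents, and open-loop stable agents with convex input constraints. Hard state constraints are not treated.
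- If even the semidefinite inequality is infeasible, then under two generic assumptions some periodic dynamics make the unconstrained RHG well posed but exponentially unstable at all long horizons (Theorem 2). Terminal ingredients cannot repair this.
- Consequently, a weight is necessary and sufficient for a neighbourhood of a compact family to be stable under all stabilizable unconstrained dynamics (Theorem 3). This equivalence needs no genericity assumption.

The converse is the main contribution. It is analogous to the necessity of constant scalings for time-varying structured uncertainty (Megretski & Treil 1993; Shamma 1994), and it starts from the separation argument of Barker, Berman & Plemmons (1978). Here, however, the uncertain operators must be best responses of agents with prescribed dimensions, and one system must defeat every long horizon. We achieve this with a sequence of stages that passes states forward but passes no costate backward, like an isolator in circuit theory. The sufficiency proof adapts known techniques: monotonicity-based turnpike estimates (see Cohen & Zitridis 2026), exponential weights (Grüne, Schaller & Schiela 2020) and perturbation analysis of predictive control (Lin et al. 2021).

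Section 2 states the problem and Section 3 introduces weights. Sections 4 and 5 prove sufficiency and necessity. Section 6 gives examples, and Section 7 concludes.

## 2 Problem Statement and Preliminaries

There are $M\ge2$ agents $v\in\mathcal V=\{1,\dots,M\}$, with states and inputs of fixed positive dimensions. Symbols without an agent index are stacked over the agents, and $z=(x,u)$. A vector is *local* to agent $v$ if its other blocks vanish. We identify a block $x^v$ with the corresponding local vector.

The dynamics are
$$x_{t+1}=A_tx_t+B_tu_t+d_t, \tag{1}$$
where $A_t$ and $B_t$ are block diagonal. Agent $v$ has the stage cost
$$\ell^v_t=\Big\langle x^v,\tfrac12Q_t^{vv}x^v+\sum_{w\ne v}Q_t^{vw}x^w+q_t^v\Big\rangle+\Big\langle u^v,\tfrac12R_t^{vv}u^v+\sum_{w\ne v}R_t^{vw}u^w+r_t^v\Big\rangle. \tag{2}$$

A *stage game* is a pair $H=(Q,R)$ whose diagonal blocks are symmetric positive definite. The off-diagonal blocks are arbitrary. We also write $H$ for $\operatorname{blkdiag}(Q,R)$. A *family* $\mathcal H$ is a nonempty set of stage games, and neighbourhoods are taken within the set of all stage games.

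**Definition 1 (Instance).** An *instance* of $\mathcal H$ consists of bounded sequences $H_t\in\mathcal H$, $A_t,B_t,d_t,q_t,r_t$ and nonempty closed convex sets $\mathbb U_t$ of joint inputs with $\sup_t\operatorname{dist}(0,\mathbb U_t)<\infty$. It is

- *unconstrained* if each $\mathbb U_t$ is the whole space;
- *homogeneous* if $d_t$, $q_t$ and $r_t$ vanish;
- *stabilizable* if $A_t+B_tK_t$ is uniformly exponentially stable for some bounded block diagonal $K_t$;
- *open-loop stable* if this holds with $K_t=0$.

At time $t$, each agent minimizes $\sum_{k=t}^{t+N-1}\ell_k^v$ over its own inputs, subject to (1) and $u_k\in\mathbb U_k$. For $\omega\in\mathbb R^M$, let $\Omega$ multiply the blocks of agent $v$ by $\omega_v$. For $\omega>0$, an *$\omega$-equilibrium* is a solution of (1) and
$$\begin{aligned}
&\lambda_k=Q_kx_k+q_k+A_k^\top\lambda_{k+1},\qquad g_k:=R_ku_k+r_k+B_k^\top\lambda_{k+1},\\
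&u_k\in\mathbb U_k,\qquad\langle\Omega g_k,u-u_k\rangle\ge0\quad\forall u\in\mathbb U_k,
\end{aligned}\tag{3}$$
with $x_t$ given and $\lambda_{t+N}=0$.

The block $g_k^v$ is the gradient of agent $v$'s total cost with respect to $u^v_k$. Thus an $\omega$-equilibrium is a generalized Nash equilibrium (GNE), normalized in the sense of Rosen (1965). Equal weights give the variational GNE. Without constraints, the inequality in (3) says $g_k=0$, so the $\omega$-equilibria are exactly the Nash equilibria, for every $\omega$. The RHG applies the first input of the equilibrium and repeats.

**Definition 2 (Stability).** An instance is *stable*, for the chosen $\omega$, if there are $N_0$, $C$ and $\gamma\in(0,1)$ such that:

1. for $N\ge N_0$, the equilibrium exists and is unique for every $(t,x_t)$;
2. from every $(t,x_t)$, the system (1), (3) has exactly one bounded solution $(z^*,\lambda^*)$ on the infinite horizon;
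3. for $N\ge N_0$, every closed-loop trajectory and every such solution satisfy, for $t\ge s$,
$$|x_t-x_t^*|\le C\gamma^{t-s}|x_s-x_s^*|+C\gamma^N\sup_k|\lambda_k^*|. \tag{4}$$

A family is *universally stable* if all its stabilizable unconstrained instances are stable.

## 3 Weighted Monotone Games

Define the *supply vector* $\sigma(H,z)\in\mathbb R^M$ by
$$\sigma^v(H,z)=\langle x^v,(Qx)^v\rangle+\langle u^v,(Ru)^v\rangle,$$
so that $\omega^\top\sigma(H,z)=\langle z,\Omega Hz\rangle$.

**Definition 3 (Weights).** A vector $\omega>0$ is a *weight* of $\mathcal H$ if
$$\Omega H+H^\top\Omega\succ0\qquad\forall H\in\mathcal H. \tag{5}$$
A nonzero $\omega\ge0$ is a *weak weight* if (5) holds with $\succeq$.

The strictly convex potential games of Erdin, Hall & Faulwasser (2026) have $H=H^\top\succ0$, so they have the weight $(1,\dots,1)$.

**Lemma 1.** *If $\mathcal H$ has no weak weight, every vector of $\mathbb R^M$ is a finite sum of supply vectors.*

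*Proof.* These sums form a convex cone, because $\sigma(H,cz)=c^2\sigma(H,z)$. If the cone is not $\mathbb R^M$, some $\omega\ne0$ satisfies $\omega^\top\sigma(H,z)\ge0$ for all $H$ and $z$. Taking $z$ local to $v$ gives $\omega_v\ge0$. Hence $\omega$ is a weak weight. ∎

## 4 Closed-Loop Stability under a Common Weight

In this section, $\mathcal H$ is compact with weight $\omega$. The instance is either stabilizable and unconstrained, or open-loop stable. Constants $C,c>0$ do not depend on times or horizons.

**Lemma 2.** *There is $\beta\in(0,1)$ with the following property. Take two solutions of (1), (3) on the stages $a,\dots,b-1$, possibly with different linear terms $h=(q,r)$. Their difference satisfies*
$$|\Delta z_j|+|\Delta\lambda_j|\le C\Big(\beta^{j-a}|\Delta x_a|+\beta^{b-j}|\Delta\lambda_b|+\sup_k|\Delta h_k|\Big),\qquad a\le j<b.$$

*Proof.* See Appendix A. ∎

**Theorem 1.** *Let $\mathcal H$ be compact with weight $\omega$. Every instance that is stabilizable and unconstrained, or open-loop stable, is stable for this $\omega$. Its bounded infinite-horizon solutions are GNEs in the overtaking sense.*

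*Proof.* After the states are eliminated, the finite-horizon problem is a strongly monotone affine variational inequality on a closed convex set. It has a unique solution.

There is a bounded feasible trajectory $z^\circ$. To obtain one, use $u=K_tx$ in the unconstrained case and a bounded selection from $\mathbb U_t$ otherwise. With zero costate, $z^\circ$ solves (3) for the linear terms $-H_tz_t^\circ$. By Lemma 2, the finite-horizon solutions from a given $(t,x_t)$ are therefore bounded uniformly in $N$, costates included.

Applying the lemma to two horizons shows that these solutions converge at each stage as $N\to\infty$. The limit is a bounded solution of (1), (3). Letting $b\to\infty$ in the lemma gives uniqueness.

Now let $\Delta z$ be a feasible unilateral deviation from this solution. Summation by parts using (3), and strong convexity in the agent's own variables, show that its cost before time $T$ increases by at least
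$$c\sum_{k<T}|\Delta z_k|^2-\langle\lambda_T^*,\Delta x_T\rangle\ \ge\ c\sum_{k<T}|\Delta z_k|^2-C\sup_k|\lambda^*_k|\,|\Delta z_{T-1}|.$$
The lower limit is nonnegative whether the series converges or diverges. This is the overtaking property.

It remains to prove (4). Let $\psi_t(x)$ and $\psi_t^N(x)$ be the next states under the infinite- and finite-horizon solutions from $(t,x)$. Put $\Lambda=\sup_k|\lambda_k^*|$. By uniqueness and Lemma 2, the composition $\psi_{t-1}\circ\dots\circ\psi_s$ has Lipschitz constant $C\beta^{t-s}$. The lemma also bounds the infinite-horizon costates from $(t,x)$ by $\Lambda+C|x-x_t^*|$. A further application gives
$$|\psi_t^N(x)-\psi_t(x)|\le C\beta^N(\Lambda+|x-x_t^*|).$$
Replacing the maps $\psi_k$ by $\psi_k^N$ one at a time yields
$$|x_t-x_t^*|\le C\beta^{t-s}|x_s-x_s^*|+C\beta^N\sum_{k=s}^{t-1}\beta^{t-1-k}(\Lambda+|x_k-x_k^*|)=:y_t.$$
Hence $y_{t+1}\le(\beta+C\beta^N)y_t+C\beta^N\Lambda$. For large $N$, this gives (4) with $\gamma=(1+\beta)/2$. ∎

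**Remark 1 (Equilibrium selection).** With coupling constraints, the choice of $\omega$ matters. Suppose $\omega>0$ is not a weak weight. Take a violating $H$ at all times, homogeneous data, $A=0$ and the line segment $\mathbb U=[-\bar u,\bar u]$.

We can arrange $\langle\bar u,\Omega(R+B^\top QB)\bar u\rangle<0$. If $\Omega R$ has a negative direction, take it as $\bar u$ and set $B=0$. Otherwise, make $B\bar u$ a long negative direction of $\Omega Q$. For every $N\ge2$, each of $0,\bar u,-\bar u$ is then the first input of an $\omega$-equilibrium. Thus the variational GNE can be ill posed while a non-variational selection is stable by Theorem 1.

## 5 Closed-Loop Instability without a Common Weight

All instances constructed in this section are homogeneous and unconstrained.

**Assumption 1 (Nondegeneracy and connectedness).**

1. Every member of $\mathcal H$ has invertible $R$. For each $v$, there are a member $H_v=(Q_v,R_v)$ and an input vector $f_v$ local to $v$ with $\rho_v:=f_v^\top R_v^{-1}f_v\ne0$.
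2. There is no partition of $\mathcal V$ into nonempty sets $\mathcal I,\mathcal J$ such that $Q^{vw}$ and $R^{vw}$ vanish for all $v\in\mathcal I$, $w\in\mathcal J$ and all members.

**Assumption 2 (Non-reciprocity).** There are no nonzero reals $c_1,\dots,c_M$ such that all members satisfy
$$c_wQ^{wv}=c_v(Q^{vw})^\top,\qquad c_w(R^{-1})^{wv}=c_v\big((R^{-1})^{vw}\big)^\top\qquad\forall v\ne w.$$

For scalar inputs, Assumption 2 says that the members are not weighted potential games with common weights, of either sign. A generic single stage game satisfies both assumptions.

A *stage* is a triple $(A,B,H)$ with $A,B$ block diagonal and $H\in\mathcal H$. A *segment* is a sequence of stages numbered $0,\dots,l-1$. Its equilibrium equations are
$$x_{k+1}=A_kx_k+B_ku_k,\qquad\lambda_k=Q_kx_k+A_k^\top\lambda_{k+1},\qquad R_ku_k+B_k^\top\lambda_{k+1}=0. \tag{6}$$
The segment is *regular* if (6) has exactly one solution for each $(x_0,\lambda_l)$. In that case we write
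$$x_l=Tx_0+G\lambda_l,\qquad\lambda_0=Px_0+W\lambda_l. \tag{7}$$
It is *totally regular* if all its consecutive subsegments are regular. Since (6) is a square linear system, a finite-horizon game has a unique equilibrium exactly when its segment is regular.

We use five elementary facts.

**(F1) Genericity.** Fix the stage games, with all $R_k$ invertible. Regularity is the nonvanishing of a polynomial in the entries of the $A_k,B_k$, and it holds when all $B_k=0$. So generic dynamics are totally regular, and $T,G,P,W$ are rational in the dynamics. Setting $x_0=\lambda_l=0$ shows that regularity depends on neither the first $A$ nor the last $(A,B)$.

**(F2) Prepending.** Prepending $(A,B,H)$ to a regular segment gives a regular segment if and only if $R+B^\top PB$ is invertible. This follows by substituting (7) into the new input equation.

**(F3) Joining.** Let $J$ be block diagonal. To *join* $\Sigma$ to $\Sigma'$ *through* $J$, replace the last $(A,B)$ of $\Sigma$ by $(JA,JB)$ and concatenate. In terms of the original segments, this imposes $x_0'=Jx_l$ and $\lambda_l=J^\top\lambda_0'$. If both segments are regular and $J$ is small, the result is regular, with
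$$T''=T'(I-JGJ^\top P')^{-1}JT,\qquad W''=WJ^\top(I-P'JGJ^\top)^{-1}W' \tag{8}$$
and $G''=G'+O(|J|^2)$. This is the usual Redheffer composition.

**(F4) Elementary segments.** Take the two stages $(I,\varepsilon B,(\cdot,R))$ and $(I,0,(Q,\cdot))$, and put $S=BR^{-1}B^\top$. For small $\varepsilon$, this segment is totally regular, with
$$T=(I+\varepsilon^2SQ)^{-1},\qquad W=(I+\varepsilon^2QS)^{-1}.$$
Let $e_v,e_w$ be unit state vectors and $y_v,y_w$ input vectors, local to agents $v\ne w$. For $B=\theta e_vy_v^\top+e_wy_w^\top$,
$$\begin{aligned}
e_w^\top SQe_v&=\theta\,(e_v^\top Qe_v)(y_w^\top R^{-1}y_v)+(y_w^\top R^{-1}y_w)(e_w^\top Qe_v),\\
e_v^\top QSe_w&=\theta\,(e_v^\top Qe_v)(y_v^\top R^{-1}y_w)+(y_w^\top R^{-1}y_w)(e_v^\top Qe_w).
\end{aligned}\tag{9}$$

**(F5) Prescribing a solution.** Let $H$, $z=(x,u)$ and a successor pair $(x_+,\lambda_+)$ be given, with all blocks of $x$ and $\lambda_+$ nonzero. Set
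$$B^v=-\frac{\lambda_+^v\,((Ru)^v)^\top}{|\lambda_+^v|^2},\qquad A^v=\frac{(x_+^v-B^vu^v)(x^v)^\top}{|x^v|^2},\qquad\lambda=Qx+A^\top\lambda_+. \tag{10}$$
Then (6) holds for this stage, and
$$\langle x^v,\lambda^v\rangle=\langle x_+^v,\lambda_+^v\rangle+\sigma^v(H,z). \tag{11}$$

The construction has three ingredients. Connectedness lets signals travel between any two agents. Non-reciprocity lets us cancel the backward signal. The absence of a weak weight produces a resonance that amplifies the forward signal.

**Lemma 3 (Transmission).** *Under Assumption 1, there is a finite sequence $\mathfrak h$ of members of $\mathcal H$ with the following property. On any sequence of stage games that contains $\mathfrak h$ consecutively, and for any local unit vectors $e,e'$, neither $e'^\top Te$ nor $e^\top We'$ vanishes identically as a function of the dynamics.*

*Proof.* For $v\ne w$, draw an arc $v\to w$ if some member has $Q^{wv}\ne0$ or $(R^{-1})^{wv}\ne0$. Inversion preserves block triangular form, so this graph is strongly connected.

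For each arc, the first line of (9) can be made nonzero. If $Q^{wv}\ne0$, take $\theta=0$, $R=R_w$ and $y_w=f_w$. If $(R^{-1})^{wv}\ne0$, take suitable $y_v,y_w$ and large $\theta$. So each arc has an elementary segment with $e_w^\top Te_v\ne0$ for some local unit vectors.

Follow a path from the agent of $e$ to the agent of $e'$. Place idle stages $(I,0,H)$, for which $T=W=I$, before and after its elementary segments. Join successive pieces through small rank-one matrices, each mapping the outgoing local vector to the next incoming one. By (8), the leading term of $e'^\top Te$ is a product of nonzero factors.

The same argument applies to $W$, using the reversed graph and the second line of (9). Let $\mathfrak h$ list the stage games of one path of each kind for every ordered pair of agents, with a spare stage at each end. All unused stages are taken to be idle. ∎

**Lemma 4 (One-way segment).** *Under Assumptions 1 and 2, there is a totally regular segment $D$ with*
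$$W_D=0,\qquad T_D=\tau e'e^\top,\qquad\tau\ne0,$$
*where $e,e'$ are local unit vectors. Its first $A$ is $ee^\top$, and every agent has $A^v=0$ in at least one stage.*

*Proof.* Fix a local unit vector $e_v'$ for each agent. By Lemma 3 and (F1), there is a totally regular segment $\Sigma'$ for which all the numbers
$$\tau_v=e_1'^\top T'e_v',\qquad\tilde\tau_v=e_v'^\top W'e_1'$$
are nonzero. Put $c_v=\tau_v/\tilde\tau_v$.

One of the identities in Assumption 2 fails for these numbers, for some member and some $v\ne w$. The identities are symmetric in $v$ and $w$, so we may assume $v\ne1$. The choices in (9) used in Lemma 3 now give an elementary segment $\Sigma$ with
$$\chi:=c_w\,e_w^\top SQe_v-c_v\,e_v^\top QSe_w\ne0.$$

Join $\Sigma$ to $\Sigma'$ through $J=a\,e_v'e_v^\top+b\,e_w'e_w^\top$, and consider the map
$$(a,b)\mapsto\big(e_1'^\top T''e_v,\ e_v^\top W''e_1'\big).$$
It vanishes at the origin. By (8), its Jacobian determinant there is
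$$\det\begin{pmatrix}\tau_v\,e_v^\top Te_v&\tau_w\,e_w^\top Te_v\\ \tilde\tau_v\,e_v^\top We_v&\tilde\tau_w\,e_v^\top We_w\end{pmatrix}=\varepsilon^2\tilde\tau_v\tilde\tau_w\chi+O(\varepsilon^4).$$
Fix a small $\varepsilon$ for which this is nonzero. By the inverse function theorem, arbitrarily small $(a,b)$ give a value $(\tau,0)$ with $\tau\ne0$. For small $(a,b)$, the joined segment is totally regular.

Put $e=e_v$ and $e'=e_1'$. Replace the first $A=I$ by $ee^\top$, and multiply the last $(A,B)$ on the left by $e'e'^\top$. This preserves total regularity and gives
$$T_D=e'e'^\top T''ee^\top=\tau e'e^\top,\qquad W_D=ee^\top W''e'e'^\top=0.$$
The first $A$ vanishes outside agent $v$, and the last vanishes outside agent $1\ne v$. ∎

**Lemma 5 (Sign reversal).** *Let Assumption 1 hold, and suppose $\mathcal H$ has no weak weight. There are an agent $k$, a unit vector $\bar e$ local to $k$, and a regular segment with $\rho_k\,\bar e^\top P\bar e<0$.*

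*Proof.* If some $\rho_k<0$, take a single stage with $A=B=0$, for which $P=Q$. Assume from now on that all $\rho_v>0$. For a regular segment and an initial state $x$, write $s^v=\langle x^v,(Px)^v\rangle$.

Start with a single stage with $A=B=0$ and a state for which all $s^v\ne0$. By Lemma 1, there are finitely many pairs $(H_j,z_j)$ with $s+\sum_j\sigma(H_j,z_j)<0$ componentwise. Prepend the corresponding stages one at a time, using (10).

At each step, perturb $z_j$ slightly so that its state blocks, the new numbers $s^v$ and $\det(R+B^\top PB)$ are all nonzero. The last requirement can be met because $B$ in (10) is linear in $u$. The determinant is thus a polynomial in $u$ that is nonzero at $u=0$. Nonzero $s^v$ ensure that all costate blocks are nonzero for the next step. By (F2) and (11), we obtain a regular segment and a state with all $s^v<0$.

Now consider all regular segments and states $x\ne0$ such that $s^v<0$ whenever $x^v\ne0$. Choose one with the fewest nonzero blocks. If there is only one such block, we are done.

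Otherwise, pick $v$ with $x^v\ne0$, and put $e=x^v/|x^v|$ and $\theta=-|x^v|^2/s^v>0$. Minimality gives $e^\top Pe\ge0$. Prepend the stage
$$\big(\delta^{-1}I,\ \sqrt{\theta/\rho_v}\;ef_v^\top,\ H_v\big).$$
Then $BR_v^{-1}B^\top=\theta ee^\top$, and
$$\det(R_v+B^\top PB)=(1+\theta e^\top Pe)\det R_v\ne0.$$
So the new segment is regular. Since $-\theta ee^\top Px=x^v$, the initial state $\delta(x-x^v)$ leads to $x$. For $w\ne v$, the new value of $s^w$ is the old value plus $O(\delta^2)$. For small $\delta$, this contradicts minimality. ∎

We can now prove the main result.

**Theorem 2.** *Let $\mathcal H$ satisfy Assumptions 1 and 2 and have no weak weight. For some $L$, there is an $L$-periodic, homogeneous, unconstrained instance with $A_{t+L-1}\cdots A_t=0$ for all $t$, and with the following properties.*

1. *For every $t$, $N\ge1$ and $x_t$, the game has exactly one Nash equilibrium.*
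2. *All horizons $N\ge2L$ give the same periodic linear feedback. There are a unit vector $e$ and a number $\Gamma$ with $|\Gamma|>1$ such that the closed loop satisfies $e^\top x_{jL}=\Gamma^je^\top x_0$ for all $j\ge0$.*
3. *Let $N\ge3L$, and add arbitrary terminal costs and constraints depending on $x_{t+N}$. Every equilibrium of the modified game has the first input given in part 2.*
4. *Under all sufficiently small $L$-periodic perturbations of the dynamics, part 1 persists and the closed loop remains exponentially unstable for every $N\ge2L$. These perturbed instances include open-loop stable ones in which all $A_t$ are invertible and every agent is controllable.*

*Proof. Step 1: the segments.* Take $D,e,e'$ from Lemma 4 and $k,\bar e$ from Lemma 5.

Let $\Sigma_1$ consist of stages with $A=B=0$ on $\mathfrak h$, followed by $(0,\bar ef_k^\top,H_k)$. It is regular, and $\bar e^\top G_1\bar e=-\rho_k$. Let $\Sigma_2$ be the segment of Lemma 5, joined through $J=0$ to stages with $A=B=0$ on $\mathfrak h$. Then
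$$(\bar e^\top G_1\bar e)(\bar e^\top P_2\bar e)>0.$$
By Lemma 3, a small generic perturbation of both segments keeps this inequality and gives $\bar e^\top T_1e'\ne0$ and $e^\top T_2\bar e\ne0$.

*Step 2: the gain over one period.* Form one period as
$$D\ \xrightarrow{\ \delta I\ }\ \Sigma_1\ \xrightarrow{\ a\bar e\bar e^\top\ }\ \Sigma_2\ \xrightarrow{\ \delta I\ }\ \text{next copy of }D,$$
where the arrows denote joins. Let $L$ be its length. Because $W_D=0$, every solution of (6) on a copy of $D$ starting at time $s$ satisfies
$$\lambda_s=P_Dx_s, \tag{12}$$
whatever follows that copy.

Consider the one-period problem with $x_0$ given and $\lambda_L=P_Dx_L$. Let $\zeta$ be the $\bar e$-component of the final state of $\Sigma_1$, before the join. Let $\eta$ be the $\bar e$-component of the initial costate of $\Sigma_2$. Then $\Sigma_1$ has terminal costate $a\eta\bar e$, and $\Sigma_2$ has initial state $a\zeta\bar e$.

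For small $\delta$, the equations on each side of the middle join are uniquely solvable given these data. They yield
$$\zeta=t_1e^\top x_0+\alpha a\eta,\qquad\eta=pa\zeta,\qquad e^\top x_L=t_2a\zeta.$$
The coefficients do not depend on $a$, and (7), (8) give
$$\begin{aligned}
\alpha&=\bar e^\top G_1\bar e+O(\delta^2),&t_1&=\delta\tau\,\bar e^\top T_1e'+O(\delta^3),\\
p&=\bar e^\top P_2\bar e+O(\delta^2),&t_2&=\delta\,e^\top T_2\bar e+O(\delta^3).
\end{aligned}$$
Fix a small $\delta$ with $\alpha p>0$ and $t_1t_2\ne0$. If $\alpha pa^2\ne1$, the one-period problem is uniquely solvable and
$$e^\top x_L=\Gamma\,e^\top x_0,\qquad\Gamma=\frac{a\,t_1t_2}{1-\alpha pa^2}. \tag{13}$$
Choose $a$ close to $(\alpha p)^{-1/2}$, so that $|\Gamma|>1$.

*Step 3: uniqueness at every horizon.* Regard the scalar in the join after $D$, and all dynamics outside $D$, as free parameters. Identity (12) holds for all their values. The state $x_0$ affects $x_L$ only through $e^\top x_0$. Hence unique solvability of the one-period problem, with a gain $|\Gamma|>1$, persists under small parameter changes.

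For each finite time window, regularity is the nonvanishing of a polynomial in these parameters. When all parameters are zero, the window decouples into subsegments of $D$ and single stages, so it is regular. Each of these countably many polynomials is therefore nonzero. An arbitrarily small perturbation avoids all their zero sets, which proves part 1.

*Step 4: the feedback.* Given $t$, let $s$ be the multiple of $L$ in $(t,t+L]$. The stages $t,\dots,t+2L-1$ contain the copy of $D$ that starts at $s$. Any solution of (6) on these stages thus solves the problem on $t,\dots,s-1$ with terminal condition (12).

That problem has a unique solution. Indeed, its solutions extend through $D$ with zero terminal costate, and the resulting window is regular. Hence $u_t=F_tx_t$ for a periodic matrix $F_t$ independent of $N\ge2L$. By uniqueness, the closed loop follows the one-period solution. Now (13) proves part 2.

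*Step 5: terminal ingredients.* By Lemma 4, any $L$ consecutive matrices $A_t$ have product zero. For $N\ge3L$ and $j<t+2L$, changing $u_j^v$ therefore leaves $x_{t+N}$ unchanged.

At any equilibrium of the modified game, each agent's sum of stage costs is thus stationary in these inputs. Define $\lambda$ by the costate recursion with $\lambda_{t+N}=0$. Then (6) holds on the first $2L$ stages, and Step 4 proves part 3.

*Step 6: perturbations.* By part 1 and (F2), the Riccati recursion
$$P\mapsto Q+A^\top P\big(A-B(R+B^\top PB)^{-1}B^\top PA\big)$$
is defined at every step, starting from $P=0$ at any time. Its one-period map, from time $L$ to time $0$, is therefore defined on a small closed ball $\mathcal B$ around $P_D$. By (12), this map is identically $P_D$ on $\mathcal B$.

For each of the $L$ phases of the horizon's end, the recursion from zero equals $P_D$ at the last multiple of $L$ that lies at least $L$ stages before the end. This takes fewer than $2L$ steps.

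After a small periodic perturbation, these finitely many initial recursions are still defined and end in $\mathcal B$. The one-period map is still defined on $\mathcal B$ and maps it into itself. So all windows remain regular.

If $\mathcal B$ and the perturbation are small enough, the feedback gains are as close to $F_t$ as we wish, uniformly in $N\ge2L$. The unperturbed closed-loop monodromy matrix has the eigenvalue $\Gamma$, so all perturbed ones have spectral radius greater than one. Finally, invertibility and controllability are generic among periodic dynamics, and open-loop stability persists under small perturbations. ∎

For families outside Assumptions 1 and 2, we prove a weaker conclusion, which still rules out universal stability.

**Proposition 1.** *Every family without a weak weight has a periodic, open-loop stable, unconstrained instance whose game from $x_0=0$ has infinitely many equilibria for every large $N$.*

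*Proof.* By Lemma 1, finitely many vectors $\sigma_j=\sigma(H_j,z_j)$, $j=1,\dots,m$, positively span $\mathbb R^M$. This survives small perturbations, so we may assume that all $x_j^v$ and $\sigma_j^v$ are nonzero. Repeat the list by setting $(H_{j+m},z_{j+m})=(H_j,z_j)$.

Fix $H\in\mathcal H$. Choose $x^\circ,u^\circ$ such that $s_0=\sigma(H,(x^\circ,0))$ and $s'=\sigma(H,(0,u^\circ))$ have no zero component. The equation
$$s_0+\sum_{j=1}^{2m}\theta_j\sigma_j=-s'$$
has a solution with all $\theta_j>0$. Every component of an intermediate partial sum changes when mass is moved between a suitable pair $\theta_j,\theta_{j+m}$. For a generic solution, no partial sum therefore has a zero component.

Start with the stage $(0,0,H)$ at state $x^\circ$, and prepend stages for the points $\sqrt{\theta_j}z_j$ using (10). By (11), we reach a pair $(x_+,\lambda_+)$ with $\langle x_+^v,\lambda_+^v\rangle=-s'^v$.

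Take $B$ from (10) with $u=u^\circ$. Prepend a last stage with game $H$, $A=0$ and input blocks
$$B^v+\frac{(x_+^v-B^vu^v)(u^v)^\top}{|u^v|^2}.$$
Since $x_+^v-B^vu^v$ is orthogonal to $\lambda_+^v$, equations (6) hold with $x_0=0$ and $u_0=u^\circ\ne0$. The final state and costate of the segment are zero. Repeat the segment periodically. Every multiple of this solution, extended by zero, is an equilibrium. ∎

**Theorem 3 (Characterization).** *For a compact family $\mathcal H$, the following are equivalent.*

- *(a) $\mathcal H$ has a weight.*
- *(b) Some neighbourhood of $\mathcal H$ is universally stable.*
- *(c) Some neighbourhood of $\mathcal H$ has no periodic, homogeneous, unconstrained, open-loop stable and controllable instance that has unique equilibria at all horizons and is exponentially unstable at all long horizons.*

*Moreover, if $\mathcal H$ itself is universally stable, it has a weak weight.*

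*Proof.* A weight of $\mathcal H$ is also a weight of a compact neighbourhood, so Theorem 1 gives (a)⇒(b). Taking $z^*=0$ and $\lambda^*=0$ in (4) gives (b)⇒(c).

Assume (c) for an open neighbourhood $\mathcal N$, and let $\mathcal N'$ consist of its members with invertible $R$. This is a nonempty open set, so it satisfies Assumptions 1 and 2. By Theorem 2, it has a weak weight $\omega$. By density, $\omega$ is a weak weight of $\mathcal N$.

If $\omega_v=0<\omega_w$, the positive semidefinite matrix $\Omega Q+Q^\top\Omega$ has a zero diagonal block. This forces $Q^{wv}=0$ throughout $\mathcal N$, which is impossible. Hence $\omega>0$.

For $H\in\mathcal H$ and small $\varepsilon>0$, we have $H-\varepsilon I\in\mathcal N$. Therefore $\Omega H+H^\top\Omega\succeq2\varepsilon\Omega\succ0$, which is (a). The last claim is Proposition 1. ∎

## 6 Examples

**Two agents.** Take scalar agents with $R=I$ and $a,b,c>0$. At even times, let
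$$A=\begin{pmatrix}a&0\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0&0\\0&b\end{pmatrix},\qquad Q=\begin{pmatrix}1&c\\0&1\end{pmatrix}.$$
At odd times, exchange the roles of the agents. Each stage game has a weight, but a common weight exists only for $c<2$.

For even $t$ and $N\ge3$, agent 2 chooses $y=x_{t+1}^2$ to minimize $\frac12(b^{-2}+1+a^2)y^2+ca\,x_t^1y$. Each input is determined by earlier ones, so the equilibrium is unique. The signal passes from one agent to the other with gain
$$-\frac{ca}{1+a^2+b^{-2}}.$$
The supremum of its modulus over $a$ and $b$ is $c/2$, which matches the threshold. For $a=b=1$ and $c=4$, the signal grows by the factor $4/3$ per step at every horizon $N\ge3$.

**A constant stage game.** Take three scalar agents and $Q=R=I+c\Pi$, where $\Pi$ is a cyclic permutation matrix and $c>0$. All principal minors are positive, and Assumptions 1 and 2 hold. Averaging over cyclic shifts shows that it suffices to test equal weights. The symmetric part of $Q$ has eigenvalues $1+c$ and $1-c/2$. The game is thus universally stable for $c<2$. For $c>2$, Theorem 2 applies, although only the dynamics vary in time.

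**Demand-side management.** Consider a single-input version of the cost used by Hall et al. (2022) and Erdin, Hall & Faulwasser (2026):
$$\ell_t^v=\gamma_t^v|x^v|^2+\pi_t^v\,u^v\sum_{w}u^w+r_t^vu^v.$$
Here $u^v$ is the net load and $\gamma_t^v$ lies in a compact interval of positive numbers. The price slopes vary freely in $\pi_t^v\in[\bar\pi_v,\kappa\bar\pi_v]$, with $\bar\pi_v>0$ and $\kappa\ge1$. Each stage game is a weighted potential game with weight $1/\pi_t^v$. So every stabilizable unconstrained instance with constant slopes is stable.

**Corollary 1.** *Let $\kappa_M>1$ solve*
$$\lfloor M^2/4\rfloor\,\frac{(\kappa_M-1)^2}{\kappa_M}=4(M+1).$$
*For $\kappa<\kappa_M$, Theorem 1 applies to this family with $\omega_v=1/\bar\pi_v$. For $\kappa>\kappa_M$, the family has an unstable instance as in Theorem 2.*

*Proof.* The matrix $Q$ is block diagonal, and $R=\operatorname{diag}(\pi)(I+\mathbf 1\mathbf 1^\top)$. The sets of weights and weak weights are convex and invariant under permutations of the numbers $\omega_v\bar\pi_v$. It thus suffices to test $\omega_v=1/\bar\pi_v$.

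Put $\theta_v=\pi^v/\bar\pi_v\in[1,\kappa]$. The symmetric part of $\Omega R$ is congruent to $I+\frac12(ab^\top+ba^\top)$, where $a_v=\sqrt{\theta_v}$ and $b_v=1/\sqrt{\theta_v}$. This matrix has least eigenvalue $1+\frac12(M-|a||b|)$.

The function $|a|^2|b|^2=\sum_v\theta_v\sum_v\theta_v^{-1}$ is convex in each variable, so it is maximized at a vertex. With $m$ entries equal to $\kappa$, its value is $M^2+m(M-m)(\kappa-1)^2/\kappa$. Comparing the maximum with $(M+2)^2$ gives the threshold.

Finally, $R^{-1}=\big(I-\mathbf 1\mathbf 1^\top/(M+1)\big)\operatorname{diag}(\pi)^{-1}$, so Assumption 1 holds. Reciprocity would require $c_v\pi^v=c_w\pi^w$ for all admissible slopes, which fails for $\kappa>1$. ∎

| $M$ | 2 | 10 | 100 | 10 000 |
|---|---|---|---|---|
| $\kappa_M$ | 13.93 | 3.47 | 1.49 | 1.04 |

In general, $\kappa_M=1+4/\sqrt M+O(1/M)$. In a large population, small agent-specific fluctuations of the price slopes already rule out a guarantee that holds for all dynamics.

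## 7 Conclusion

For unconstrained quadratic games with decoupled LTV dynamics, a common Rosen weight is the exact condition for long-horizon stability that holds for all stabilizable dynamics and survives small changes of the costs. When the semidefinite form of the condition fails, a generic family admits a well-posed RHG that diverges at every long horizon, regardless of terminal ingredients. A long-horizon guarantee for such a family must therefore restrict the dynamics or alter the game before the terminal stage.

Three questions remain open. A family with a weak weight but no weight is not robustly stable, but we do not decide whether it is itself universally stable. For reciprocal families without a weak weight, we prove nonuniqueness rather than divergence with unique equilibria. Finally, we give no bound on the period or size of the destabilizing dynamics, so restricted classes of dynamics may admit weaker conditions.

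## Appendix A: Proof of Lemma 2

Put $s_k=\langle\Omega\Delta\lambda_k,\Delta x_k\rangle$. Adding the two variational inequalities in (3) gives $\langle\Omega\Delta g_k,\Delta u_k\rangle\le0$. Since $A_k$ and $B_k$ are block diagonal,
$$s_k-s_{k+1}=\langle\Omega(H_k\Delta z_k+\Delta h_k),\Delta z_k\rangle-\langle\Omega\Delta g_k,\Delta u_k\rangle\ge c|\Delta z_k|^2-C|\Delta h_k|^2. \tag{14}$$

Either $g_k=0$ or we may take $K_k=0$. In both cases,
$$\Delta\lambda_k=(A_k+B_kK_k)^\top\Delta\lambda_{k+1}+Q_k\Delta x_k+\Delta q_k+K_k^\top(R_k\Delta u_k+\Delta r_k).$$
Exponential stability and the Cauchy–Schwarz inequality give, for some $\mu\in(0,1)$,
$$|\Delta\lambda_k|^2\le C\sum_{i=k}^{b-1}\mu^{i-k}\big(|\Delta z_i|^2+|\Delta h_i|^2\big)+C\mu^{b-k}|\Delta\lambda_b|^2. \tag{15}$$

Fix $\theta_0>0$ with $(1+\theta_0)\mu<1$. For $0<\theta\le\theta_0$, put $\varphi_k=(1+\theta)^{-|k-j|}$ and
$$Z=\sum_{k=a}^{b-1}\varphi_k|\Delta z_k|^2,\qquad E=\varphi_a|\Delta x_a|^2+\varphi_b|\Delta\lambda_b|^2+\sum_{k=a}^{b-1}\varphi_k|\Delta h_k|^2.$$
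By (15), $\sum_{k=a}^b\varphi_k|\Delta\lambda_k|^2\le C(Z+E)$, with $C$ independent of $\theta$.

Multiply (14) by $\varphi_k$ and sum. Using $|\varphi_k-\varphi_{k-1}|\le\theta\varphi_k$ and $|\Delta x_b|\le C|\Delta z_{b-1}|$, we get
$$\begin{aligned}
cZ&\le CE+\varphi_as_a-\varphi_{b-1}s_b+\sum_{k=a+1}^{b-1}(\varphi_k-\varphi_{k-1})s_k\\
&\le CE+C\sqrt{E(Z+E)}+C\theta(Z+E).
\end{aligned}$$
For small $\theta$, Young's inequality gives $Z\le CE$. Since $\varphi_j=1$, it follows that $|\Delta z_j|^2+|\Delta\lambda_j|^2\le CE$. As $\sum_k\varphi_k\le1+2/\theta$, the lemma holds with $\beta=(1+\theta)^{-1/2}$. ∎
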